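# Projection Robust Wasserstein Barycenters from $\tilde O(1/\epsilon)$ Barycenter Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed projection robust Wasserstein barycenter (RPRWB) of Huang, Ma and Lai is a max-min problem over the Stiefel manifold. Their algorithms find an $\epsilon$-stationary point with $\tilde O(\epsilon^{-3})$ passes over the data, or with $\tilde O(\epsilon^{-4})$ calls to a fixed-support barycenter solver. We show that $\tilde O(d^{10}/\epsilon)$ calls suffice in dimension $d$, whatever the number, sizes and weights of the measures. The objective value of the output is within $\epsilon$ of, or above, that of any prescribed starting subspace. The work between calls does not involve the data and takes $\tilde O(\min\{d^{O(1)}\epsilon^{-3/2},\,d^{O(d^2)}\epsilon^{-1}\})$ operations. In fixed dimension, the total cost is therefore nearly linear in $1/\epsilon$. We also prove that black-box methods with this guarantee need $\tilde\Omega(1/\epsilon)$ calls, already in polylogarithmic dimension.

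***Keywords—*** Wasserstein Barycenter, Riemannian Optimization, Cutting Plane Method, Oracle Complexity

## 1 Introduction

The Wasserstein barycenter (WB) averages probability measures in a way that respects the geometry of their supports. For high-dimensional data, Huang, Ma and Lai [8] proposed to compute it in the $k$-dimensional subspace where the barycenter objective is largest. This is the RPRWB problem.

Consider $m$ measures with $n$ atoms each in $\mathbb R^d$, and squared distances at most one. The main theorem of [8] states that Riemannian block coordinate descent (RBCD) finds an $\epsilon$-stationary point in $O(mn^2dk\log(n)\,\underline\omega^{-3}\epsilon^{-3})$ operations, where $\underline\omega\le1/m$ is the smallest weight. Their second method, RGA-IBP, solves a regularized WB problem at each of its $\tilde O(\epsilon^{-4})$ steps.

Both methods return to the data after every short step on the manifold. We instead keep a small model of the transport problem, and use it for as long as a potential function certifies progress. The table gives the resulting bounds for fixed $d$.

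| Method | WB solves | Arithmetic operations |
|---|---|---|
| RGA-IBP [8] | $\tilde O(\epsilon^{-4})$ | $\tilde O(mn^2\epsilon^{-10})$ |
| RBCD [8] | not applicable | $\tilde O(mn^2\underline\omega^{-3}\epsilon^{-3})$ |
| This paper | $\tilde O(\epsilon^{-1})$ | $\tilde O(\min\{mn^2\epsilon^{-2},\,(mn)^{5/2}\epsilon^{-1}\})$ |

**Related work:** The projection robust Wasserstein (PRW) distance is due to Paty and Cuturi [18]. Riemannian algorithms for it appear in [14, 9, 11], with best rate $\tilde O(\epsilon^{-3})$. Recent methods for more general minimax problems on manifolds have the same exponent [22, 4]. In Euclidean space, the related notion of game stationarity is reached with $\tilde O(\epsilon^{-5/2})$ gradients; see [17] for tight bounds. Among second-order methods, cubic regularization takes $O(\epsilon^{-3/2})$ steps on smooth unconstrained problems [16]. Under nonconvex constraints, the barrier method of Hinder and Ye takes $O(\epsilon^{-7/4})$ trust-region steps [7].

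We borrow several ideas. Our cuts are a conic form of the simplex cuts of Yamnitsky and Levin [23]. Our potential is in the style of Karmarkar [12] and of Ye's $\tilde O(1/\epsilon)$ method for linearly constrained quadratic programs [24]. We obtain separation from optimization as in [6]. The lower bound hides a path, as in [21], and uses the random directions and soft projection of [3].

**Contributions:**

(i) We reduce RPRWB to $\tilde O(d^{10}/\epsilon)$ WB solves, with no nondegeneracy assumption and with a guarantee on the objective value (Theorem 5.1).

(ii) We derive the arithmetic bounds above, and the bound $\tilde O(n^2/\epsilon)$ for the PRW distance in fixed dimension (Corollary 5.2).

(iii) We show that the exponent of $1/\epsilon$ in (i) is optimal among black-box methods with polynomial dependence on $d$ (Theorem 5.3).

## 2 Fixed-Support Wasserstein Barycenter

The $l$-th measure has atoms $x^l_i\in\mathbb R^d$, probability vector $p^l\in\mathbb R^n$ and weight $\omega^l>0$, where $\sum_l\omega^l=1$. The barycenter is supported on given points $y_1,\dots,y_n$. The feasible couplings and their correlation matrices are
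$$\Pi=\{\pi=(\pi^l)_{l\le m}:\ \pi^l\ge0,\ \pi^l\mathbf 1=p^l,\ (\pi^1)^\top\mathbf 1=\dots=(\pi^m)^\top\mathbf 1\},$$
$$V_\pi=\sum_l\omega^l\sum_{i,j}\pi^l_{ij}(x^l_i-y_j)(x^l_i-y_j)^\top .$$
We scale the data so that $\bar c:=\max\|x_i^l-y_j\|^2=1$, and take $0<\epsilon\le1$. For unscaled data, replace $\epsilon$ by $\epsilon/\bar c$ in every bound. Then
$$K=\{V_\pi:\pi\in\Pi\}$$
is a compact convex set of positive semidefinite matrices of trace at most one.

The space $\mathbb S^d$ of symmetric matrices carries the Frobenius inner product. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for linear maps. As in [8], we count operations on real numbers. The notation $\tilde O$ hides powers of $\log(mnd/\epsilon)$.

**Definition 2.1.** A *$\delta$-solve* takes $C\in\mathbb S^d$ with $\|C\|\le1$. It returns $\pi\in\Pi$ and $V_\pi$ with $\langle C,V_\pi\rangle\le\min_{V\in K}\langle C,V\rangle+\delta$.

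This is a fixed-support WB problem with costs $(x_i^l-y_j)^\top C(x_i^l-y_j)\in[-1,1]$. Known solvers give the following bound.

**Lemma 2.2.** A $\delta$-solve takes $O(mn^2d+mnd^2)+\tilde O(\min\{mn^2/\delta,\ (mn)^{5/2}\})$ operations, where powers of $\log(1/\delta)$ are also hidden. The second bound in the minimum is randomized and holds with high probability.

## 3 Projection Robust Wasserstein Barycenter

For $1\le k<d$, the RPRWB problem is
$$\max_{U\in\mathrm{St}(d,k)}F(U),\qquad F(U)=\min_{\pi\in\Pi}f(\pi,U),\qquad f(\pi,U)=\langle UU^\top,V_\pi\rangle .$$
The Riemannian gradient is $\operatorname{grad}_Uf=2(I-UU^\top)V_\pi U$.

**Definition 3.1.** Following [8], a pair $(\hat\pi,\hat U)\in\Pi\times\mathrm{St}(d,k)$ is *$\epsilon$-stationary* if
$$\|\operatorname{grad}_Uf(\hat\pi,\hat U)\|_F\le\epsilon,\qquad f(\hat\pi,\hat U)-F(\hat U)\le\epsilon .$$
We call it *ascending from $U_0$* if also $F(\hat U)\ge F(U_0)-\epsilon$.

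Stationarity alone is a weak requirement, because one can meet it by minimizing over $U$.

**Proposition 3.2.** Alternating minimization finds an $\epsilon$-stationary point in at most $1+2k/(d\epsilon)$ rounds. Each round uses one $(\epsilon/2)$-solve and one $d\times d$ eigendecomposition.

With Lemma 2.2, this already solves the literal task of [8] with cost polynomial in $m,n,d$ and nearly linear in $1/\epsilon$. However, it returns a poor subspace for a maximization problem. The output of RGA-IBP is ascending, since that method increases a function within $\epsilon/2$ of $F$. We therefore require an ascending point from now on.

## 4 The Cutting Plane and Local Ascent Algorithms

We store $U$ as the first $k$ columns of an orthogonal matrix $Q$, and write $P(Q)=UU^\top$. The parameters are
$$D=\frac{d(d+1)}2+1,\qquad \delta=\frac{\epsilon}{8D\log(eD/\epsilon)},\qquad \tau=\frac1{8D^{3/2}},\qquad \gamma=\frac{\delta\tau^2}{36}.$$
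Since $\log(eD/\epsilon)\ge2$, they satisfy
$$D\delta\,(7+\log(1/\delta))\le\epsilon. \tag{4.1}$$

### 4.1 The Cutting Plane Algorithm

Let $K_\delta$ be the set of symmetric matrices within Frobenius distance $\delta$ of $K$. A *state* consists of $Q$, a number $t$, and a basis $s=(s_1,\dots,s_D)$ of the affine functions on $\mathbb S^d$, such that
$$s_j\ge0\ \text{ on }K_\delta,\qquad \sum_js_j(V)=\langle P(Q),V\rangle-t. \tag{4.2}$$
A state certifies that $t\le F(U)$. Its potential is
$$\Psi=t+\delta\log|\det s|,$$
where $\det s$ is the determinant with rows $(\nabla s_j,s_j(0))$ in orthonormal coordinates.

Let $B:\mathbb S^d\to\mathbb R^D$ be the linear part of $s/\delta$. It is injective. Let $V_0$ be the least-squares solution of $s(V)=\delta\mathbf 1$, and put
$$z_0=s(V_0)/\delta-\mathbf 1,\qquad A=\tau B^\dagger,\qquad V(w)=V_0+Aw .$$
Here $B^\dagger$ is the pseudoinverse, and $B^*z_0=0$. The ellipsoid $\{V(w):\|w\|\le1\}$ is our model of the nearly optimal part of $K$. For a trial point $Q'$, define
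$$\phi(Q')=\langle V_0,P(Q')-P(Q)\rangle,\qquad h(Q')=A^*(P(Q')-P(Q)).$$

Two operations change the state.

- *Rescaling by $\alpha\in\mathbb R^D$* replaces each $s_j$ by $(1+\alpha_j)s_j$. The new $t$ is read from (4.2).
- *Cutting with an affine function $\ell$* first scales $\ell$ by a positive number so that $\ell=\sum_j\alpha_js_j$ with $\|\alpha\|_1=1$. Let $\alpha_i$ be the largest coefficient and $\theta=1/(8D)$. Each $s_j$ is replaced by $(1-\theta\alpha_j)s_j$, and then $\theta\ell$ is added to the $i$-th function.

**Algorithm 1 (Cutting plane algorithm).** Build the initial state at $U_0$ by Lemma D.2. Then repeatedly perform the first applicable step.

1. If $\|z_0\|>1/(8D)$, rescale by $-z_0/(16D\|z_0\|)$.
2. If one of the $2D$ matrices $V=V(\pm\sqrt D\,e_j)$ has $\|V\|_F>2$, cut with $\ell(Y)=2-\langle V,Y\rangle/\|V\|_F$.
3. Otherwise run Algorithm 2.
   - On outcome (A), with output $Q'$, move to $Q'$ and rescale by $h(Q')/(\delta\tau)$.
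   - On outcome (B), with output $(Q',w')$, apply Lemma D.5 to $V(w')$. If it gives an affine function, keep $Q$ and cut with that function. If it gives $\hat\pi$, return $\hat\pi$ and the first $k$ columns of $Q'$.

Only the initialization and the last case call the WB solver.

### 4.2 The Local Ascent Algorithm

For $X\in\mathbb R^{(d-k)\times k}$, we move from $Q$ to $QR(X)$ by the Cayley transform
$$R(X)=(I-\Omega/2)^{-1}(I+\Omega/2),\qquad \Omega=\begin{pmatrix}0&-X^\top\\X&0\end{pmatrix}.$$
For $V\in\mathbb S^d$, partition $W=Q^\top VQ$ in the same way and set
$$g_V(Q)=2W_{21},\qquad H_V(Q)X=2(W_{22}X-XW_{11}).$$
Note that $\|g_{V_\pi}(Q)\|_F=\|\operatorname{grad}_Uf(\pi,U)\|_F$. Define the linear map $J(Q)$ by $J(Q)^*z=g_{Az}(Q)$. The Lagrangian of the model and its KKT matrix are
$$\mathcal L(Q,w)=\phi(Q)+\langle w,h(Q)\rangle,\qquad M(Q,w)=\begin{pmatrix}H_{V(w)}(Q)&J(Q)^*\\J(Q)&0\end{pmatrix}.$$
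The matrix $M$ is symmetric and affine in $w$. It acts on vectors $\xi=(X,z)$ of dimension $N=k(d-k)+D$. With $r=\sqrt{\gamma/(120N)}$, the subproblem at $Q$ is the semidefinite program
$$\max_{\xi\xi^\top\preceq S\preceq r^2I}\ \ \min_{\|w\|\le1/2}\ \ \mathcal L(Q,w)+\langle g_{V(w)}(Q),X\rangle+\tfrac12\langle M(Q,w),S\rangle. \tag{4.3}$$

**Algorithm 2 (Local ascent).** Let $Q_0$ be the current $Q$ of Algorithm 1. The functions $\phi,h$ stay fixed. For $j=0,1,\dots$:

1. Solve (4.3) at $Q_j$ to duality gap $\gamma r$, obtaining $(\xi,S)$ and $w$. Let $v$ be the value of the inner minimum at $(\xi,S)$.
2. If $v<(j+6)\gamma r$, put $G=(g_{V(w)}(Q_j),0)$. Let $\hat\xi=(\hat X,\hat z)$ minimize $\|G+M(Q_j,w)\hat\xi\|^2+(10\gamma/r)^2\|\hat\xi\|^2$. Return outcome (B) with $Q'=Q_jR(\hat X)$ and $w'=w+\hat z$.
3. Put $\tilde\phi(\theta)=\phi(Q_j)+\theta\langle g_{V_0}(Q_j),X\rangle$. If $\tilde\phi(1)\ge0.9\gamma$, take the largest $\theta\in[0,1]$ with $\tilde\phi(\theta)\le\gamma$. Return outcome (A) with $Q'=Q_jR(\theta X)$.
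4. Otherwise set $Q_{j+1}=Q_jR(X)$.

The matrix $S$ is never rounded to rank one. In the analysis, the excess $S-\xi\xi^\top$ is absorbed by a merit function that contains the positive eigenvalues of $M$.

## 5 Convergence Analysis

We now state the complexity bounds. All proofs are in the appendices.

**Theorem 5.1.** For every $U_0\in\mathrm{St}(d,k)$, Algorithm 1 returns an $\epsilon$-stationary point that is ascending from $U_0$. The number of $\delta$-solves is
$$O\big(d^{10}\epsilon^{-1}\log^2(d/\epsilon)\big).$$
Apart from these solves and one final convex combination of $\tilde O(d^4)$ couplings, it uses $\tilde O(d^{O(1)}\epsilon^{-3/2})$ operations. A different implementation of the local step replaces this last bound by $\tilde O(d^{O(d^2)}\epsilon^{-1})$.

**Corollary 5.2.** With high probability, an ascending $\epsilon$-stationary point of RPRWB can be computed in
$$\tilde O\Big(d^{O(1)}\big[\min\{mn^2\epsilon^{-2},\,(mn)^{5/2}\epsilon^{-1}\}+\epsilon^{-3/2}\big]\Big)$$
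operations. For fixed $d$, the term $\epsilon^{-3/2}$ can be omitted. For the PRW distance between two measures with $n$ atoms, the same statements hold with the minimum replaced by $n^2\epsilon^{-1}$.

Algorithm 1 sees $K$ only through linear minimization. Theorem 5.1 therefore holds for every compact convex set $K$ of positive semidefinite matrices of trace at most one, with a matrix $\hat V\in K$ in place of $V_{\hat\pi}$. In this model, the dependence of the number of calls on $\epsilon$ is optimal up to logarithms.

**Theorem 5.3.** There is an absolute constant $c$ such that the following holds for all small $\epsilon$. For $k=1$ and some $d=O(\log^4(1/\epsilon))$, there are a point $U_0$ and a random set $K$ of the above type, with an exact linear minimization oracle. Any randomized algorithm making at most $\epsilon^{-1}\log^{-c}(1/\epsilon)$ oracle calls returns an $\epsilon$-stationary point ascending from $U_0$ with probability at most $1/4$.

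**Remark 5.4.** Our bounds remove the factor $\underline\omega^{-3}\ge m^3$ of RBCD and lower its exponent in $1/\epsilon$. Their dependence on $d$ is much worse, so RBCD keeps the better bound when $d$ is large compared with $m$ and $1/\epsilon$. Theorem 5.3 concerns black-box methods. We do not claim that its hard sets come from barycenter data.

## 6 Conclusion

We have reduced RPRWB to $\tilde O(d^{O(1)}/\epsilon)$ ordinary barycenter problems, and shown that no black-box reduction polynomial in $d$ has a smaller exponent in $1/\epsilon$. The results are theoretical, and we report no experiments. It remains open whether the power of $d$ can be made small, and whether the term $\epsilon^{-3/2}$ can be removed at a cost polynomial in $d$.

## Appendix A. Preliminaries on the Cayley Transform

**Lemma A.1.** Let $\|V\|_F\le1$, $x=\|X\|_F\le1/3$ and $Q'=QR(X)$. Write $g,H$ for $g_V(Q),H_V(Q)$, and $g',H'$ for their values at $Q'$.

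(a) $\|g\|_F\le2$, $\|H\|\le4$, $\|g'-g\|_F\le4x$ and $\|H'-H\|\le8x$.

(b) $\|g'-g-HX\|_F\le4x^2$.

(c) $|\langle V,P(Q')-P(Q)\rangle-\langle g,X\rangle-\frac12\langle X,HX\rangle|\le3x^3$. Without the quadratic term, the error is at most $3x^2$.

For general $V$, all bounds are multiplied by $\|V\|_F$.

*Proof.* Let $R_i=2^{1-i}\Omega^i(I-\Omega/2)^{-1}$. Then
$$R=I+R_1,\qquad R_1=\Omega+R_2,\qquad R_2=\Omega^2/2+R_3.$$
Since $\Omega$ is skew, $\|R_i\|\le2^{1-i}x^i$ and $\|R_i\|_F\le\sqrt2\,2^{1-i}x^i$.

The matrix $W'=R^\top WR$ satisfies $\|W'-W\|_F\le2x$, which gives (a). Next,
$$W'-W-(W\Omega-\Omega W)=R_2^\top W+WR_2+R_1^\top WR_1$$
has Frobenius norm at most $2x^2$. As $2(W\Omega-\Omega W)_{21}=HX$, this gives (b).

For (c), put $E=\operatorname{diag}(I_k,0)$, so that $\langle V,P(Q')\rangle=\langle W,RER^\top\rangle$. Expanding gives
$$RER^\top=E+\begin{pmatrix}-X^\top X&X^\top\\X&XX^\top\end{pmatrix}+\big(R_3E+ER_3^\top+R_2ER_1^\top+\Omega ER_2^\top\big).$$
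The middle term contributes $\langle g,X\rangle+\frac12\langle X,HX\rangle$. The last has Frobenius norm at most $3x^3$. Finally, $2x^2+3x^3\le3x^2$. ∎

## Appendix B. Proofs of Lemma 2.2 and Proposition 3.2

**Proof of Lemma 2.2.** Expanding the products, we form the costs and $V_\pi$ in $O(mn^2d+mnd^2)$ operations. We use three known results.

- A nonnegative matrix can be rounded in linear time to given probability marginals. Its $\ell_1$ change is at most twice the $\ell_1$ error of its marginals [1, Lemma 7].
- The minimum of $\langle c,x\rangle+\|Tx-b\|_1$ over a simplex can be found to error $\delta$ in $\tilde O(\operatorname{nnz}(T)\|T\|_{1\to1}/\delta)$ operations [20, 10].
- A box-constrained linear program with $\rho$ independent equations, $z$ nonzeros and a given interior point can be solved with high probability in $\tilde O(\sqrt\rho\,(z+\rho^2))$ operations [13]. The dependence on the objective and feasibility tolerances, the size of the data, and the inverse distance of the given point to the boundary is polylogarithmic.

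For the first bound we argue as in [5]. Take nonnegative variables $\zeta^l=\omega^l\pi^l$ and $q\in\mathbb R^n$, of total mass 2. Let $e$ be the $\ell_1$ residual of the equations $\zeta^l\mathbf 1=\omega^lp^l$ and $(\zeta^l)^\top\mathbf 1=\omega^lq$. Then $|\|q\|_1-1|\le e$. Replace $q$ by an $\ell_1$-nearest probability vector and round each $\pi^l$. This gives a point of $\Pi$ and changes $\zeta$ by at most $4e$. It therefore suffices to minimize the cost plus $4e$ to error $\delta$. The corresponding $T$ has $O(mn^2)$ nonzeros and $\|T\|_{1\to1}=O(1)$.

For the second bound, mix each $p^l$ with the uniform vector, using a small constant multiple of $\delta$ as the weight. Then $\pi^l=p^l\mathbf 1^\top/n$ is feasible, and its entries lie at distance $\Omega(\delta/n^2)$ from the ends of $[0,2]$. Delete one redundant column equation for each $l<m$. The program now has $O(mn)$ independent equations and $O(mn^2)$ nonzeros. Solve it and round to the original marginals as above. The mixing and the rounding each cost $O(\delta)$, with a constant as small as we wish. ∎

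**Proof of Proposition 3.2.** Start from any $\pi_0\in\Pi$. Let $U_j$ consist of orthonormal eigenvectors for the $k$ smallest eigenvalues of $V_{\pi_j}$. Then $\operatorname{grad}_Uf(\pi_j,U_j)=0$. Obtain $\pi_{j+1}$ from an $(\epsilon/2)$-solve with $C=U_jU_j^\top$.

If $f(\pi_{j+1},U_j)\ge f(\pi_j,U_j)-\epsilon/2$, then $(\pi_j,U_j)$ is $\epsilon$-stationary. Otherwise $f(\pi_{j+1},U_{j+1})<f(\pi_j,U_j)-\epsilon/2$. The count follows from $f\ge0$ and $f(\pi_0,U_0)\le k/d$. ∎

## Appendix C. Analysis of the Local Ascent Algorithm

**Lemma C.1.** Suppose $\|V(w)\|_F\le2$ whenever $\|w\|\le1$. Then Algorithm 2 stops within $2/r$ iterations, and its output satisfies the conditions for its outcome:

(A) $\phi(Q')\ge0.8\gamma$ and $\|h(Q')\|\le3\gamma$.

(B) $\|w'\|\le1$, $\|g_{V(w')}(Q')\|_F\le16\gamma$, $\phi(Q')\ge-10\gamma$ and $\|h(Q')\|\le18\gamma$.

Each of these inequalities holds with slack at least $\gamma/20$.

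*Proof.* The hypothesis gives $\|V_0\|_F\le2$ and $\|A\|\le2$. By Lemma A.1(a), $\|M\|\le12$, and a step $X$ changes $M$ by at most $24\|X\|_F$. Since $N\ge5$, we have $r^2\le\gamma/600$. Also,
$$\tfrac12|\langle M,S\rangle|\le6Nr^2=\gamma/20\qquad\text{for }0\preceq S\preceq r^2I. \tag{C.1}$$
Let $M_+$ be the positive part of $M$, so that $r^2\operatorname{tr}M_+=\max_{0\preceq\Sigma\preceq r^2I}\langle M,\Sigma\rangle$. Define the merit function
$$\Phi(Q)=\min_{\|w\|\le1/2}\Big\{\mathcal L(Q,w)+\tfrac{r^2}2\operatorname{tr}M(Q,w)_+\Big\}.$$
We prove by induction that
$$\Phi(Q_j)\ge j\gamma r,\qquad \phi(Q_j)\le\gamma. \tag{C.2}$$
This holds for $j=0$, because $\phi$ and $h$ vanish at $Q_0$. Taking $w=0$ gives $\Phi(Q_j)\le1.05\gamma$, so (C.2) implies the iteration bound. With (C.1), it also implies
$$\phi(Q_j)-\tfrac12\|h(Q_j)\|\ge-\gamma/20,\qquad \|h(Q_j)\|\le2.1\gamma. \tag{C.3}$$

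**Case 1: $v\ge(j+6)\gamma r$.** Put $J=J(Q_j)$ and $\tilde h(\theta)=h(Q_j)+\theta JX$. The inequality
$$\|\tilde h(\theta)\|\le2\tilde\phi(\theta)+\gamma/10$$
holds at $\theta=0$ by (C.3), and at $\theta=1$ by $v\ge0$ and (C.1). By convexity it holds on $[0,1]$. Since $\|\xi\|\le r$, Lemma A.1(c) shows that $\tilde\phi(\theta)$ and $\tilde h(\theta)$ are within $6r^2\le\gamma/100$ of $\phi$ and $h$ at $Q_jR(\theta X)$.

If step 3 returns, then $\tilde\phi(\theta)\in[0.9\gamma,\gamma]$. Hence $\phi(Q')\ge0.89\gamma$ and $\|h(Q')\|\le2.11\gamma$, which proves (A).

Otherwise $\phi(Q_{j+1})\le\gamma$ and $\|JX\|\le\|\tilde h(0)\|+\|\tilde h(1)\|\le4\gamma$. The matrix $\Sigma=S-\xi\xi^\top$ satisfies $0\preceq\Sigma\preceq r^2I$. For every $\|w\|\le1/2$, with $\mathcal L,g,H,M$ on the right evaluated at $(Q_j,w)$,
$$\begin{aligned}
\mathcal L(Q_{j+1},w)+\tfrac{r^2}2\operatorname{tr}M(Q_{j+1},w)_+
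&\ge\mathcal L+\langle g,X\rangle+\tfrac12\langle X,HX\rangle+\tfrac12\langle M,\Sigma\rangle-6r^3-12Nr^3\\
&=\mathcal L+\langle g,X\rangle+\tfrac12\langle M,S\rangle-\langle z,JX\rangle-6r^3-12Nr^3\\
&\ge v-5\gamma r .
\end{aligned}$$
This proves (C.2) for $j+1$.

**Case 2: $v<(j+6)\gamma r$.** Fix the computed $w$ and put $M=M(Q_j,w)$. The duality gap and (C.2) give, for every feasible $(\xi,S)$,
$$\langle G,\xi\rangle+\tfrac12\langle M,S\rangle\le\tfrac{r^2}2\operatorname{tr}M_++7\gamma r .$$
Let $E$ project onto the positive eigenspaces of $M$. Taking $S=r^2E$ and any $\xi\in\operatorname{range}E$ with $\|\xi\|\le r$ gives $\|EG\|\le7\gamma$.

For $\xi\in\ker E$ with $\|\xi\|\le r$, take $S=r^2E+\xi\xi^\top$. This gives $\langle G,\xi\rangle+\frac12\langle\xi,M\xi\rangle\le7\gamma r$. Let $\xi_*$ maximize the left side over this ball. Then
$$(I-E)G+M\xi_*=\lambda\xi_*,$$
where $\lambda\ge0$, and $\lambda=0$ unless $\|\xi_*\|=r$. The maximum equals $\lambda\|\xi_*\|^2-\frac12\langle\xi_*,M\xi_*\rangle$. It is at least $r\|\lambda\xi_*\|$, because $M\preceq0$ on $\ker E$. Thus $\|\lambda\xi_*\|\le7\gamma$, and $\|G+M\xi_*\|^2\le98\gamma^2$.

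Comparing $\hat\xi$ with $\xi_*$ in step 2 yields
$$\|G+M\hat\xi\|\le15\gamma,\qquad \|\hat\xi\|\le\sqrt2\,r\le0.06 .$$
In particular $\|w'\|\le0.56$. The two blocks of $G+M\hat\xi$ are $g+H\hat X+J^*\hat z$ and $J\hat X$. Since $g_{V(w')}=g_{V(w)}+g_{A\hat z}$, Lemma A.1 and (C.3) give
$$\|g_{V(w')}(Q')\|_F\le15\gamma+24r^2\le15.1\gamma,\qquad \|h(Q')\|\le2.1\gamma+15\gamma+12r^2\le17.2\gamma .$$
Finally, $\|G\|\le15\gamma+12\|\hat\xi\|$, so
$$\mathcal L(Q',w)\ge-\gamma/20-\|G\|\|\hat\xi\|-12r^2\ge-1.1\gamma .$$
Hence $\phi(Q')\ge-1.1\gamma-\frac12\|h(Q')\|\ge-9.7\gamma$. This proves (B). ∎

## Appendix D. Proof of Theorem 5.1 and Corollary 5.2

We first bound the potential from above and at the start. We then show how rescaling and cutting change it.

**Lemma D.1.** Every state satisfies $\Psi\le F(U)$.

*Proof.* Let $V_*\in K$ attain $F(U)$, and put $\Delta=\sum_js_j(V_*)=F(U)-t$. The set $K_\delta$ contains the ball of radius $\delta$ about $V_*$, so $s_j(V_*)\ge\delta\|\nabla s_j\|_F$. Apply Hadamard's inequality to the rows $(\delta\nabla s_j,s_j(V_*))$, and then the AM–GM inequality:
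$$\delta^{D-1}|\det s|\le(\sqrt2\,\Delta/D)^D .$$
Since $\delta\le1$ and $\log x\le x/e$, we get $\delta\log|\det s|\le D\delta\log\frac{\sqrt2\Delta}{D\delta}\le\Delta$. ∎

**Lemma D.2.** One $\delta$-solve yields a state at $U_0$ with $\Psi\ge F(U_0)-D\delta(6+\log(1/\delta))$.

*Proof.* Put $P_0=U_0U_0^\top$, and let $Y$ be the matrix returned for $C=P_0$. Choose an orthonormal basis $E_1,\dots,E_{D-1}$ of $\mathbb S^d$, with signs such that $\langle P_0,E_j\rangle\ge0$. Set
$$t=\langle P_0,Y\rangle-6D\delta,\qquad s_j(V)=\delta(2-\langle E_j,V\rangle)\quad(j<D),$$
and define $s_D$ by the identity in (4.2). On $K_\delta$ we have $0\le s_j\le4\delta$ for $j<D$, and
$$\langle P_0,V\rangle-t\ge6D\delta-\delta-\sqrt k\,\delta\ge4D\delta.$$
Hence $s_D\ge0$ on $K_\delta$.

At $V=2\sum_jE_j$, the first $D-1$ functions vanish and $s_D(V)\ge2\|P_0\|_F-t\ge1$. Thus $|\det s|\ge\delta^{D-1}$. Since $t\ge F(U_0)-6D\delta$, the bound follows. ∎

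**Lemma D.3 (Rescaling).** Suppose $\|\alpha\|\le1/2$ and $\delta B^*\alpha=P(Q')-P(Q)$. Rescaling by $\alpha$ gives a state at $Q'$ with
$$\Psi'\ge\Psi+\phi(Q')-\delta\langle\alpha,z_0\rangle-\delta\|\alpha\|^2 .$$

*Proof.* The new functions form a basis and are nonnegative on $K_\delta$. Their sum has linear part $P(Q')$. Evaluating both sums at $V_0$ gives $t'-t=\phi(Q')-\delta\langle\alpha,\mathbf 1+z_0\rangle$. The log-determinant changes by $\sum_j\log(1+\alpha_j)\ge\langle\alpha,\mathbf 1\rangle-\|\alpha\|^2$. ∎

**Lemma D.4 (Cutting).** Suppose $\ell\ge0$ on $K_\delta$, and $\ell(V)<0$ for some $V$ with $\|s(V)/\delta-\mathbf 1\|_\infty\le1/(4D)$. Cutting with $\ell$ gives a state with the same $Q$ and $t$, and $\Psi'\ge\Psi+\delta/(64D^2)$.

*Proof.* The cut preserves nonnegativity and the sum of the functions. Put $a=\sum_j\alpha_j$. From $\ell(V)<0$ and $\|\alpha\|_1=1$ we get $a\le1/(4D)$.

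Each $s_j$ is positive in the interior of $K_\delta$, so some $\alpha_j$ is positive. The positive coefficients sum to $(1+a)/2$. Therefore
$$\alpha_i-a\ge\frac{1+a}{2D}-a\ge\frac1{4D}.$$
The determinant is multiplied by $\prod_{j\ne i}(1-\theta\alpha_j)$. The logarithm of this factor is at least $\theta(\alpha_i-a)-\theta^2\ge1/(64D^2)$. ∎

**Lemma D.5 (Separation).** Let $\|V\|_F\le2$. With $O(D^2\log(1/\delta))$ $\delta$-solves and $\tilde O(d^{O(1)})$ other operations, we can find one of the following:

- an affine $\ell$ with $\ell\ge0$ on $K_\delta$ and $\ell(V)<0$;
- the weights of a convex combination $\hat\pi$ of the returned couplings with $\|V_{\hat\pi}-V\|_F\le4\delta$.

*Proof.* Run the ellipsoid method over $C\in\mathbb S^d$, starting from the unit Frobenius ball. If the center $C$ is outside that ball, cut with a halfspace containing the ball. Otherwise call the solver at $C$ and obtain $Y\in K$. If $Y=V$, we are done. If $\langle C,Y-V\rangle>2\delta$, return $\ell(\cdot)=\langle C,\cdot-Y\rangle+2\delta$. Otherwise keep the halfspace $\{C':\langle C'-C,Y-V\rangle\ge0\}$.

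Suppose nothing has been returned, and $V$ is farther than $3\delta$ from the convex hull of the matrices $Y$ seen so far. Then some unit $C_*$ has $\langle C_*,Y-V\rangle>3\delta$ for all of them. Since $\|Y-V\|_F\le3$, every $C'$ within $\delta/6$ of $\frac56C_*$ has $\langle C',Y-V\rangle>2\delta$. This ball therefore survives all cuts.

After $O(D^2\log(1/\delta))$ steps the ellipsoid is too small to contain such a ball. The hull is then within $3\delta$ of $V$. A convex quadratic program, solved approximately, gives the weights. ∎

**Proof of Theorem 5.1.**

*Progress.* In step 1, $B^*\alpha=0$. Lemma D.3 with $Q'=Q$ shows that $\Psi$ gains at least $\delta/(256D^2)$.

In steps 2 and 3, every $w$ with $\|w\|\le\sqrt D$ satisfies
$$\|s(V(w))/\delta-\mathbf 1\|=\|z_0+\tau BB^\dagger w\|\le1/(4D). \tag{D.1}$$
Hence Lemma D.4 applies to every cut. In step 3 the hypothesis of Lemma C.1 holds, because the convex hull of the points $\pm\sqrt D\,e_j$ contains the unit ball.

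For either outcome of Algorithm 2, put $\alpha=h(Q')/(\delta\tau)$. Since $B^\dagger B=I$, we have $\delta B^*\alpha=P(Q')-P(Q)$. Also $\alpha\in\operatorname{range}B$, so $\langle\alpha,z_0\rangle=0$. In outcome (A), $\|\alpha\|\le\tau/12$ and $\delta\|\alpha\|^2\le\gamma/4$. By Lemma D.3, $\Psi$ gains at least $\gamma/2$.

Thus every nonfinal round gains at least $\gamma/2$. By Lemmas D.1 and D.2 and (4.1), $\Psi$ stays in $[-1,1]$. There are at most $1+4/\gamma$ rounds and at most $128D^2/\delta$ cuts. Every use of Lemma D.5 except the last produces a cut. The number of solves is therefore
$$O(D^4\delta^{-1}\log(1/\delta))=O(d^{10}\epsilon^{-1}\log^2(d/\epsilon)).$$

*Correctness.* In the final round, outcome (B) gives $\|\alpha\|\le\tau/2$ and $\delta\|\alpha\|^2\le9\gamma$. Lemma D.3 gives a state at $Q'$, with lower bound $t'\le F(\hat U)$ and potential at least $\Psi-19\gamma$. Since $19\gamma\le D\delta$, Lemmas D.1 and D.2 and (4.1) give $F(\hat U)\ge F(U_0)-\epsilon$.

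We have $\|V_{\hat\pi}-V(w')\|_F\le4\delta$. By (4.2) and (D.1),
$$f(\hat\pi,\hat U)-F(\hat U)\le4\sqrt k\,\delta+\sum_j(1+\alpha_j)s_j(V(w'))\le6D\delta\le\epsilon .$$
By Lemmas A.1(a) and C.1, $\|\operatorname{grad}_Uf(\hat\pi,\hat U)\|_F\le16\gamma+8\delta\le\epsilon$.

*Cost.* Problem (4.3) is a conic program of size $d^{O(1)}$, with two matrix inequalities and one second-order cone whose multiplier is $w$. In the variables $(\xi/r,S/r^2)$, its data and diameter are at most $d^{O(1)}$, and a ball of constant radius about $(0,I/2)$ is feasible. An interior point method [15] reaches gap $\gamma r$ in $\tilde O(d^{O(1)})$ operations. There are $O(1/(\gamma r))=\tilde O(d^{13}\epsilon^{-3/2})$ such programs. The rest is linear algebra of size $d^{O(1)}$ and the work in Lemma D.5.

*The second implementation.* The argument above uses only conditions (A) and (B). By Lemma C.1, the set of orthogonal $Q'$ and $\|w'\|\le1$ satisfying one of them with slack $\gamma/20$ is nonempty. It is described by $O(d^2)$ polynomials of degree at most 6 in $O(d^2)$ variables.

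Consider any nonempty set of radius at most $R$, described by $a$ polynomials of degree $b$ in $c$ variables. Renegar's algorithm [19] lists $(ab)^{O(c)}$ points, one of which is within $\eta$ of the set, using at most $(ab)^{O(c)}\log(3+R/\eta)$ operations. Take $\eta=\gamma/d^{C}$ with $C$ a large constant. Orthonormalize each candidate $Q'$ and test (A) and (B). The slack ensures that some candidate passes. This costs $\tilde O(d^{O(d^2)})$ in each of the $O(1/\gamma)$ rounds. ∎

**Proof of Corollary 5.2.** Combine Theorem 5.1 with Lemma 2.2. For the PRW distance, let $\Pi$ be the set of couplings of the two measures. A $\delta$-solve is then an optimal transport problem. Once its costs are formed, it takes $\tilde O(n^2\log^2(1/\delta))$ operations with high probability [2]. ∎

## Appendix E. Proof of Theorem 5.3

Symbols are local to this appendix. Let $L$ be a large integer, $\rho=100L$, $\eta=10^{-5}L^{-2}$ and $R=L+22$. We construct a smooth function that hides about $2^L$ directions in dimension $O(L^4)$, and then encode it in a set $K$.

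### E.1 The hard function

Take the complete binary tree of depth $L$. A node $\alpha$ has depth $|\alpha|$ and children $\alpha^-,\alpha^+$. Order the nodes by post-order $\prec$: first the subtree of $\alpha^-$, then that of $\alpha^+$, then $\alpha$. The non-root nodes are $\alpha_1\prec\dots\prec\alpha_T$, where $T=2^{L+1}-2$.

Give each non-root node a bit, and walk down from the root as follows. At $\alpha$, examine the bit of $\alpha^-$, and move there if it is 0. Otherwise examine the bit of $\alpha^+$, and move there if it is 0. Stop if both bits are 1, or at a leaf. If the walk stops at a node other than $\alpha_1$, then the predecessor of that node in $\prec$ has bit 1.

Given numbers $z_\beta\in[-\rho,\rho]$, assign value $L$ to the root, and to each other node $\alpha$ the value
$$\sum_{\beta\prec\alpha}2^{-|\beta|}+2^{-|\alpha|}\,\frac{1+z_\alpha/\rho}4 .$$
Let $p(z)=\sin^2(z-1)$ on $[1,1+\pi/2]$, extended by 0 on the left and by 1 on the right. Then $p'=2\sqrt{p(1-p)}$ is Lipschitz. Draw the bits independently, with bit $\beta$ equal to 1 with probability $p_\beta=p(z_\beta)$. Let $\psi\in[0,L]$ be the expected value of the stopping node.

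Suppose bit $\beta$ is examined, and switch it from 0 to 1. The stopping node moves from a node $\preceq\beta$ to a node $\succ\beta$, inside the subtree of the parent of $\beta$. The value rises by at least $2^{-|\beta|}/2$ and at most $2L\,2^{-|\beta|}$. Let $e_\beta$ be the probability that $\beta$ is examined, and $P_\beta$ the probability of stopping at $\beta$. Then $c_\beta:=2^{|\beta|}\partial\psi/\partial z_\beta$ satisfies
$$e_\beta\sqrt{p_\beta(1-p_\beta)}+\frac{P_\beta}{4\rho}\le c_\beta\le3Le_\beta,\qquad c_\beta=0\ \text{ if }z_\beta\ge3. \tag{E.1}$$
Also $\sum_{|\beta|=l}e_\beta\le2$.

For $l\le l'$ we have, almost everywhere,
$$\sum_{|\beta|=l,\ |\beta'|=l'}\Big|\frac{\partial^2\psi}{\partial z_\beta\,\partial z_{\beta'}}\Big|=O(L2^{-l'}). \tag{E.2}$$
Indeed, the node values are affine in $z$. So each second derivative is a combination, with bounded coefficients, of expected first and second bit differences of the stopping value and first bit differences of its slopes. For fixed bits, at most two bits of depth $l$ can matter. For each setting of these, at most two nodes of depth $l'$ can matter. A bit of depth $l'$ moves the stopping node only within its parent's subtree. There, the values differ by $O(L2^{-l'})$ and the slopes are $O(2^{-l'})$. Each sum thus has $O(1)$ nonzero terms of size $O(L2^{-l'})$, which proves (E.2).

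Let $n_0=\lceil2\rho^2\log(4T^2)\rceil$, and let $x=(x^1,\dots,x^L)$ with $x^l\in\mathbb R^{n_0}\times\mathbb R^{n_0}$. Draw independent uniform unit vectors $u_\beta$, in the first factor for left children and in the second for right children. Fix a smooth 1-Lipschitz map $\sigma$ into the ball of radius $\rho$, with second derivative $O(1)$, that is the identity on the ball of radius $\rho/2$. Substitute
$$\xi^l=2^{l/2}x^l,\qquad z_\beta=\langle u_\beta,\sigma(\xi^{|\beta|})\rangle .$$
Let $\chi$ be a smooth cutoff with values in $[0,1]$ and first two derivatives $O(1)$, equal to 1 for $\|x\|\le R$ and to 0 for $\|x\|\ge2R$. Define
$$\varphi(x)=\chi(x)\psi(x)-\sum_l2^{-l}(\|\xi^l\|-20)_+^2 .$$
By (E.1) and (E.2), $\nabla\psi$ and each block of its Hessian in $x$ have norm $O(L)$. Hence $\nabla\varphi$ is $\Lambda$-Lipschitz for a fixed $1\le\Lambda=O(L^2)$. Moreover,
$$\varphi(0)\ge0,\qquad\varphi(x)\le L-(\|x\|-20)_+^2. \tag{E.3}$$

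**Lemma E.1.** Suppose $\|x\|<R$, $|\kappa|\le\eta/\rho$ and $\|\nabla\varphi(x)-\kappa x\|\le\eta2^{-L/2}$. Then $z_{\alpha_T}(x)>1$.

*Proof.* Multiply block $l$ of the hypothesis by $2^{l/2}$. The contribution of $\psi$ has norm at most $6L$, and that of the penalty has norm $2(\|\xi^l\|-20)_+$. This forces $\|\xi^l\|<\rho/2$. Therefore
$$\Big\|\sum_{|\beta|=l}c_\beta u_\beta-\lambda_l\xi^l\Big\|\le2\eta,$$
where $\lambda_l\ge0$, and $\lambda_l=0$ unless $\|\xi^l\|>20$.

Suppose the walk visits a node $\alpha$ of depth $l-1$ with probability at least $1-\eta/L$. By (E.1), the nodes of depth $l$ other than its children contribute at most $6\eta$. Thus $v=c_{\alpha^-}u_{\alpha^-}+c_{\alpha^+}u_{\alpha^+}$ satisfies $\|v-\lambda_l\xi^l\|\le8\eta$. If $\lambda_l>0$, then
$$\langle v,\xi^l\rangle\le3(c_{\alpha^-}+c_{\alpha^+})\le\tfrac14\|v\|\|\xi^l\|.$$
In either case $\|v\|\le16\eta$. The two directions are orthogonal, so $c_{\alpha^\pm}\le16\eta$.

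Since $e_{\alpha^-}\ge1/2$, (E.1) puts $p_{\alpha^-}$ within $2048\eta^2$ of 0 or 1. In the latter case $e_{\alpha^+}\ge1/4$, and $p_{\alpha^+}$ is within $8192\eta^2$ of 0 or 1. So one of the three possible actions at $\alpha$ has conditional probability at least $1-10240\eta^2\ge1-\eta/L^2$.

Apply this from the root downward, at most $L$ times. It gives a node $\alpha$ with $P_\alpha\ge1-\eta/L$. If $\alpha$ were not the root, the step at its parent would give $P_\alpha\le4\rho c_\alpha\le64\rho\eta<1/2$. Hence the walk stops at the root with positive probability. This requires $p_{\alpha_T}>0$. ∎

**Lemma E.2.** An algorithm that makes at most $T-1$ evaluations of $(\varphi,\nabla\varphi)$ outputs a point with $z_{\alpha_T}>1$ with probability at most $1/4$.

*Proof.* Fix the algorithm's random choices. Call its queries $x_1,\dots,x_{T-1}$, padding if needed, and its output $x_T$. Consider a modified run in which query $t$ is answered with $u_{\alpha_j}$ replaced by 0 for all $j>t$.

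In this run, $x_t$ is independent of $u_{\alpha_j}$ for $j\ge t$. The spherical cap bound gives $\Pr(z_{\alpha_j}(x_t)\ge1)\le e^{-n_0/(2\rho^2)}$. So, with probability at least $3/4$, we have $z_{\alpha_j}(x_t)<1$ for all $t\le j\le T$.

On this event, near $x_t$ the bits of $\alpha_t,\dots,\alpha_T$ are 0, and the walk stops at a node $\preceq\alpha_t$. The replacement then does not change $\varphi$ near $x_t$. By induction, the true and modified runs agree, and $z_{\alpha_T}(x_T)<1$. ∎

### E.2 The hard set

Choose a fixed $A=L^{O(1)}$ with $\|\nabla\varphi(x)-2\Lambda x\|<A$ for all $\|x\|\le2R$. Put $A'=L+A^2/(4\Lambda)$. Let $\mathcal Q$ be the set of quadratics
$$q(x)=a+\langle c,x\rangle+\Lambda\|x\|^2\qquad\text{with }q\ge\varphi\text{ everywhere},\quad \|c\|\le A,\quad a\le A' .$$
For $\|c\|\le A$, the least admissible $a$ is
$$a(c)=\max_x\{\varphi(x)-\Lambda\|x\|^2-\langle c,x\rangle\}\in[0,A'].$$
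The tangent quadratic $q_y(x)=\varphi(y)+\langle\nabla\varphi(y),x-y\rangle+\Lambda\|x-y\|^2$ majorizes $\varphi$. It belongs to $\mathcal Q$ whenever its linear coefficient has norm at most $A$, and in particular for $\|y\|\le2R$.

Let $\mathcal Q'$ be the convex hull of $\mathcal Q$ and $q_*(x)=2R^2-\|x\|^2$. Choose $S=L^{O(1)}$ with $S\ge2R$ and $2(L+1)/S^2\le\eta/\rho$. Define the symmetric matrix $M_q$ by $(1,x/S)^\top M_q(1,x/S)=q(x)$. Its order is $d=1+2n_0L=O(L^4)$. With a fixed bound $\Gamma=L^{O(1)}$ on all $\|M_q\|$, set
$$K=\Big\{\frac{I+M_q/\Gamma}{2d}:q\in\mathcal Q'\Big\},\qquad U_0=(1,0,\dots,0)^\top .$$
This is a compact convex set of positive semidefinite matrices of trace at most one.

*One evaluation simulates one oracle call.* The quadratic $q_*$ is known, so it suffices to minimize $C_0a+\langle C_1,c\rangle$ over $\mathcal Q$. If $C_0\le0$, take $a=A'$ and minimize over the ball $\|c\|\le A$. If $C_0>0$, the task is to minimize $q(y)$ at $y=C_1/C_0$. One evaluation gives $q_y$, which is optimal if it lies in $\mathcal Q$.

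If $q_y\notin\mathcal Q$, convexity gives a minimizer with $\|c\|=A$. For such $c$, the maximizer in the concave problem defining $a(c)$ has norm above $2R$, where $\chi=0$. It therefore also solves the concave problem with $\chi\psi$ deleted. Thus $a(c)$ is known on the sphere $\|c\|=A$, and no further evaluation is needed.

*A valid output reveals the last direction.* Let
$$\epsilon'=\frac{\eta^22^{-L}}{25\Lambda},\qquad \epsilon\le\frac{\epsilon'}{2d\Gamma}.$$
Take an $\epsilon$-stationary pair ascending from $U_0$, given by $q\in\mathcal Q'$ and a unit vector $u$. For the matrices $M_q$, the three conditions of Definition 3.1 hold with tolerance $\epsilon'$.

By ascent and (E.3), $u^\top M_{q'}u\ge-\epsilon'$ for every $q'\in\mathcal Q'$. Taking $q'=q_*$ shows that $u$ is proportional to $(1,x/S)$ for some $\|x\|\le2R$. Taking $q'=q_x$ gives $\varphi(x)\ge-1$. Hence $\|x\|\le R-1$ by (E.3).

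The gap condition gives $q(x)-\varphi(x)\le2\epsilon'$. The function $q-\varphi$ is nonnegative on the ball of radius $R$, and its gradient is $3\Lambda$-Lipschitz. A step of length $\sqrt{\epsilon'/\Lambda}$ against this gradient shows that
$$\|\nabla q(x)-\nabla\varphi(x)\|\le3.5\sqrt{\Lambda\epsilon'}.$$
Put $\lambda=u^\top M_qu$, so that $|\lambda|\le L+1$. The last $d-1$ coordinates of the condition $2\|M_qu-\lambda u\|\le\epsilon'$ give $\|\nabla q(x)-\kappa x\|\le\epsilon'$, where $\kappa=2\lambda/S^2$. Therefore
$$\|\nabla\varphi(x)-\kappa x\|\le5\sqrt{\Lambda\epsilon'}=\eta2^{-L/2}.$$

Lemma E.1 now gives $z_{\alpha_T}(x)>1$. By Lemma E.2, this has probability at most $1/4$ after $T-1$ oracle calls. Finally, $\epsilon'/(2d\Gamma)\ge2^{-L}L^{-C}$ for an absolute constant $C$. Given small $\epsilon$, take the largest $L$ with $\epsilon\le2^{-L}L^{-C}$. Then $d=O(\log^4(1/\epsilon))$ and $T-1\ge\epsilon^{-1}\log^{-c}(1/\epsilon)$ for an absolute constant $c$. ∎
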